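\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,mathtools,enumitem,mdframed,hyperref}

\mdfsetup{linewidth=0.5pt}
\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{lemma}{Lemma}
\setlist{topsep=2pt,itemsep=2pt,parsep=2pt,leftmargin=20pt}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\yhat{\widehat{y}}

\title{Calibrating Projection-Based Losses with Score Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Blondel's calibration theorem for projection-based
losses in structured prediction. Earlier proofs condition on the input, compare
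both losses with their pointwise optima, and return to population risks by
Jensen's inequality. We instead turn any predictor that beats the decoded model
on the target loss into an explicit \textit{shift} of the scores that beats the
model on the surrogate loss. The proof consists of one inequality, valid for
each individual label, and its expectation. It needs no conditional
distribution, Bayes predictor, calibration function or duality theorem, and it
gives the original constant for every norm and every projection set.
\end{abstract}

\section{Introduction}

A structured predictor is usually trained with one loss and evaluated with
another. The first, the surrogate, is convex in a vector of scores. The second,
the target, compares discrete objects such as rankings or sets of labels. A
calibration theorem justifies this practice by bounding the excess target risk
in terms of the excess surrogate risk.

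Blondel \cite{blondel_2019} associates a surrogate with the Bregman projection
onto any closed convex set containing the encoded labels. The main theorem of
that paper, its Proposition~5, is the bound
$\delta\cL^2 \le 8\beta\sigma^2\,\delta\cS$ between the two excess risks, where
$\beta$ depends on the projection geometry and $\sigma$ on the target loss. Its
proof, like the related proofs
\cite{ciliberto_2016,nowak_2019,blondel_2022}, relates both risks to the error
made in estimating the conditional mean of the encoded label.

In this paper, we show that this intermediate quantity can be skipped. To prove
that a model has large excess surrogate risk, it is enough to exhibit
\textbf{one better model}, and any predictor with smaller target risk supplies
one by an explicit formula. We make two contributions.
\begin{itemize}
\item We prove the theorem at \textbf{full strength} (Proposition
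\ref{prop:calibration}) directly from the definitions of the loss, the decoder
and strong convexity. The complete proof is in
\S\ref{app:lemma}--\ref{app:final}.
\item We observe that the same argument handles an \textbf{arbitrary
competitor} and says how to improve the model (Proposition
\ref{prop:competitor}).
\end{itemize}

\paragraph{Notation.}
We fix a norm $\|\cdot\|$ on $\RR^p$ and write $\|\cdot\|_*$ for its dual, so
that $\langle h,v\rangle \le \|h\|_*\|v\|$. A function $\Psi$ is
$\frac1\beta$-strongly convex over a convex set $\cC$ if, for all $u,v\in\cC$
and $a\in(0,1)$,
\begin{equation}
\Psi((1-a)u+av) \le (1-a)\Psi(u)+a\Psi(v)-\frac{a(1-a)}{2\beta}\|v-u\|^2.
\label{eq:sc}
\end{equation}

\section{Background and related work}
\label{sec:background}

\paragraph{Projection-based losses.}
Labels $y\in\cY$ are encoded as vectors $\varphi(y)\in\RR^p$. Let $\Psi$ be a
lower semicontinuous convex function, and let $\cC$ be a closed convex set with
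$\varphi(\cY)\subseteq\cC\subseteq\dom(\Psi)$ over which $\Psi$ is strongly
convex.\footnote{The appendix of \cite{blondel_2019} writes strong convexity in
tangent form, $D_\Psi(v,w)\ge\frac1{2\beta}\|v-w\|^2$, which has a meaning for
$w$ in the interior of $\dom(\Psi)$. As usual, averaging this inequality for $u$
and $v$ at $w=(1-a)u+av$ gives \eqref{eq:sc} when $u$ is interior. Boundary
points $u$ follow by approaching them along a segment from an interior point,
using convexity and lower semicontinuity.}
For scores $\theta\in\RR^p$, put
$F_\theta(v)\coloneqq\langle\theta,v\rangle-\Psi(v)$. The projection and the
loss are
\begin{equation}
P(\theta)\coloneqq\argmax_{v\in\cC}F_\theta(v)
\quad\text{and}\quad
S(\theta,y)\coloneqq\max_{v\in\cC}F_\theta(v)-F_\theta(\varphi(y))\ge0.
\label{eq:loss}
\end{equation}
They are well defined because a proper, closed, strongly convex function has a
unique minimizer \cite[Theorem 5.25]{beck_2017}.

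These are the objects denoted $P_\cC^\Psi$ and $S_\cC^\Psi$ in
\cite{blondel_2019}. Indeed, $S$ is the Fenchel-Young loss \cite{fy_losses} of
$\Psi$ restricted to $\cC$, with the conjugate written out. The projection is
defined there, for $\Psi$ of Legendre type, by minimizing
$D_\Psi(v,w)\coloneqq\Psi(v)-\Psi(w)-\langle\nabla\Psi(w),v-w\rangle$ over
$v\in\cC$, where $w=\nabla\Psi^*(\theta)$. Since $\nabla\Psi(w)=\theta$, this
objective is $-F_\theta(v)$ plus a constant.

\paragraph{Pointwise proofs.}
Calibration is classically proved one input at a time
\cite{zhang_2004,bartlett_2006,osokin_2017}. In structured prediction, this was
done for the squared loss in \cite{ciliberto_2016}, for surrogates with a
Bregman representation in \cite{nowak_2019}, and for the losses \eqref{eq:loss}
in \cite{blondel_2019}. The shortest version we can extract from these works
omits their calibration functions and runs as follows.
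\begin{enumerate}[label=(\alph*)]
\item Introduce $\mu=\EE[\varphi(Y)\mid X]$, and bound the pointwise excess
target risk by $2\sigma\|\mu-P(\theta)\|$.
\item Exchange the infimum over models with the expectation over $X$, so that
the excess surrogate risk becomes an average of pointwise ones.
\item Compute the pointwise infimum by Fenchel biconjugation. The pointwise
excess is then $F_\theta(P(\theta))-F_\theta(\mu)$.
\item Bound this from below by $\frac1{2\beta}\|\mu-P(\theta)\|^2$.
\item Combine the two sides by Jensen's inequality.
\end{enumerate}
Steps (b) and (c) are easy in the Euclidean case, where $\theta=\mu$ is optimal.
In general, no optimal score exists (take the logistic loss with deterministic
labels), and one has to select near-optimal scores measurably. The later
analysis of generalized Fenchel-Young losses \cite[Appendix B.4]{blondel_2022}
brings in smoothness of the loss, but it too is pointwise and relies on Jensen's
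inequality. Our proof keeps the elementary estimate (d) and the dual norm
inequality behind (a). It removes the conditioning and steps (b), (c) and (e),
at the price of maximizing two scalar quadratics.

\paragraph{Correcting a predictor.}
The two ideas we use are known in the study of calibrated probability forecasts.
B{\l}asiok et al.\ \cite{blasiok_2023} show that adding to the scores a bounded
function correlated with the residual lowers a smooth loss by an amount
quadratic in the correlation; see \cite[Theorem 43]{nakkiran_2025} for
vector-valued scores. Gopalan et al.\ \cite{gopalan_2023} compare a decision
rule with a competitor under the model's own prediction, for which the rule is
optimal by construction; decision calibration \cite{zhao_2021} rests on a
similar observation. Our Lemma \ref{lemma:shift} merges these ideas with the
textbook computation showing that a strongly convex function has a smooth
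conjugate \cite{beck_2017}. Scores shifted by target loss vectors also appear in
\cite{cao_2025}, where they define a different surrogate. What we contribute is
the resulting direct proof of the calibration theorem, which we have not seen
elsewhere. It invokes no result from these works.

\section{Consistency analysis with score shifts}
\label{sec:consistency}

\paragraph{Target loss and decoder.}
We adopt the more general of the two settings in \cite{blondel_2019}, where
predictions lie in a set $\cO$ with its own encoding $\psi\colon\cO\to\RR^p$.
The case $\cO=\cY$, $\psi=\varphi$ is the one in the main text of that paper.
The target loss $L\colon\cO\times\cY\to\RR_+$ and its decoder have the form
\begin{equation}
L(z,y)=\langle\psi(z),V\varphi(y)+b\rangle+c(y)
\quad\text{and}\quad
\yhat_L(u)\in\argmin_{z\in\cO}\,\langle\psi(z),Vu+b\rangle.
\label{eq:target}
\end{equation}

\paragraph{Comparing the excess risks.}
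Let $(X,Y)$ have any distribution on $\cX\times\cY$. A predictor
$f\colon\cX\to\cO$ and a model $g\colon\cX\to\RR^p$ have risks
\[
\cL(f)\coloneqq\EE\,L(f(X),Y)
\quad\text{and}\quad
\cS(g)\coloneqq\EE\,S(g(X),Y),
\]
and excess risks $\delta\cL(f)\coloneqq\cL(f)-\inf\cL$ and
$\delta\cS(g)\coloneqq\cS(g)-\inf\cS$. As these definitions require, all maps
are taken to be measurable and both infima to be finite. The latter is automatic
when $\cY$ is finite.

\begin{proposition}[Calibration of the excess risks, after \cite{blondel_2019}]
\label{prop:calibration}
Let $P,S$ be as in \eqref{eq:loss} and $L,\yhat_L$ as in \eqref{eq:target}.
Suppose that $\Psi$ is $\frac1\beta$-strongly convex over $\cC$ and that
$\sigma\coloneqq\sup_{z\in\cO}\|V^\top\psi(z)\|_*\in(0,\infty)$. Then every
$g\colon\cX\to\RR^p$ satisfies
\[
\frac{\delta\cL(\yhat_L\circ P\circ g)^2}{8\beta\sigma^2}\le\delta\cS(g).
\]
\end{proposition}
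We prove this in \S\ref{app:lemma}--\ref{app:final}. The Legendre assumption of
\cite{blondel_2019} serves only to read $P$ as a Bregman projection, so we omit
it.

\paragraph{Shifting the scores.}
Write $f=\yhat_L\circ P\circ g$ and let $f'\colon\cX\to\cO$ be a competitor. The
proof compares $g$ with the models
\begin{equation}
g+th,\quad t\ge0,
\qquad\text{where}\quad
h(x)\coloneqq V^\top\big(\psi(f(x))-\psi(f'(x))\big).
\label{eq:shift}
\end{equation}
On every example $(x,y)$, the shift lowers the surrogate loss by at least $t$
times the competitor's advantage $L(f(x),y)-L(f'(x),y)$, minus a term of order
$t^2$. This involves no optimal predictor on either side, which leads to the
following by-product, proved in \S\ref{app:competitor}.

\begin{proposition}[A better predictor gives a better model]
\label{prop:competitor}
In the setting of Proposition \ref{prop:calibration}, suppose that
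$\cS(g)<\infty$, $\cL(f')<\infty$ and $\gamma\coloneqq\cL(f)-\cL(f')>0$. Then
$m\coloneqq\EE\|h(X)\|_*^2$ is positive, and
\[
\cS\Big(g+\frac{\gamma}{\beta m}\,h\Big)\le\cS(g)-\frac{\gamma^2}{2\beta m}.
\]
\end{proposition}
Thus a model that cannot be improved along the single direction $h$ already
decodes at least as well as $f'$, however large its excess surrogate risk may
be.

\paragraph{Tightness.}
The classical example of least-squares classification
\cite{zhang_2004,bartlett_2006} shows that the constant $8$ cannot be lowered.
Take $\cO=\cY=\{-1,1\}$ with identity encodings, $L(z,y)=\frac12(1-zy)$,
$\cC=\RR$ and $\Psi(v)=\frac12v^2$, so that $8\beta\sigma^2=2$. With a single
input, $\EE Y=\eta>0$ and $g=-\epsilon<0$, we have $\delta\cL=\eta$ and
$\delta\cS=\frac12(\eta+\epsilon)^2$. The two sides of Proposition
\ref{prop:calibration} agree in the limit $\epsilon\to0$.

\section{Conclusion}

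We derived the calibration of projection-based losses from an inequality about
one label and one competing prediction. It holds because a difference of target
losses is affine in the encoded label, and adding an affine function to
$F_\theta$ amounts to shifting $\theta$. The optimal risks enter only as lower
bounds, and never have to be computed.

\clearpage
\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proofs}

\subsection{An inequality for each label}
\label{app:lemma}

\begin{lemma}[Effect of a score shift]
\label{lemma:shift}
Let $\theta\in\RR^p$, $z=\yhat_L(P(\theta))$, $z'\in\cO$ and
$h=V^\top(\psi(z)-\psi(z'))$. For all $y\in\cY$ and $t\ge0$,
\[
S(\theta+th,y)+tL(z,y)\le S(\theta,y)+tL(z',y)+\frac{\beta t^2}{2}\|h\|_*^2.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $u=P(\theta)$ and $v\in\cC$. By maximality of $u$ and \eqref{eq:sc},
\[
0\ge F_\theta((1-a)u+av)-F_\theta(u)
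\ge a\Big(F_\theta(v)-F_\theta(u)+\frac{1-a}{2\beta}\|v-u\|^2\Big).
\]
Dividing by $a$ and letting $a\to0$ gives
$F_\theta(v)-F_\theta(u)\le-\frac1{2\beta}\|v-u\|^2$.

The affine function $\Delta(v)\coloneqq\langle\psi(z)-\psi(z'),Vv+b\rangle$ has
slope $h$. By \eqref{eq:target}, it satisfies
$\Delta(\varphi(y))=L(z,y)-L(z',y)$ and $\Delta(u)\le0$. The latter implies
$\Delta(v)\le\|h\|_*\|v-u\|$.

Since $F_{\theta+th}$ and $F_\theta+t\Delta$ differ by a constant, the
definition \eqref{eq:loss} of $S$ and these two bounds give
\begin{align*}
S(\theta+th,y)-S(\theta,y)+t\Delta(\varphi(y))
&=\max_{v\in\cC}\big\{F_\theta(v)-F_\theta(u)+t\Delta(v)\big\}\\
&\le\max_{r\ge0}\Big\{-\frac{r^2}{2\beta}+t\|h\|_*\,r\Big\}
=\frac{\beta t^2}{2}\|h\|_*^2. \tag*{$\square$}
\end{align*}

\subsection{Taking the expectation (Proposition \ref{prop:calibration})}
\label{app:final}

We may assume $\cS(g)<\infty$. Let $f=\yhat_L\circ P\circ g$, let $f'$ be any
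predictor of finite risk, and define $h$ by \eqref{eq:shift}. Apply Lemma
\ref{lemma:shift} with $(\theta,z',y)=(g(X),f'(X),Y)$. All its terms are
nonnegative, so we can take expectations:
\begin{equation}
\cS(g+th)+t\cL(f)\le\cS(g)+t\cL(f')+\frac{\beta t^2}{2}\,\EE\|h(X)\|_*^2.
\label{eq:mean}
\end{equation}
As $\|h(X)\|_*\le2\sigma$, the right-hand side is finite, and hence so is
$\cL(f)$. Using $\cS(g+th)\ge\inf\cS$ and then taking the infimum over $f'$, we
obtain
\[
t\,\delta\cL(f)-2\beta\sigma^2t^2\le\delta\cS(g)
\qquad\text{for all }t\ge0.
\]
The choice $t=\delta\cL(f)/(4\beta\sigma^2)$ gives the claim.
\hfill$\square$

\subsection{Improvement from a given competitor (Proposition
\ref{prop:competitor})}
\label{app:competitor}

If $m=0$, then $h(X)=0$ almost surely, and \eqref{eq:mean} with $t=1$
contradicts $\gamma>0$. So $m>0$, and the claim is \eqref{eq:mean} with
$t=\gamma/(\beta m)$.
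\hfill$\square$

\end{document}
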